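# Nearly Tight Approximation Bounds for Multifacility Location with Rectilinear Tour Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

New facilities are to be located among fixed points on the plane so as to minimize a weighted sum of shortest rectilinear tour lengths. Each tour has a prescribed set of at most $m$ stops, which may be fixed points or facilities. The number of facilities is part of the input, and facilities may coincide. A deterministic polynomial algorithm is given whose solution is within a factor $O(\sqrt{\log m\,\log\log m})$ of the optimum. The usual replacement of tours by enclosing rectangles guarantees only a factor of order $\sqrt m$. It is also shown that, for every sufficiently large fixed $m$, approximation within some factor of order $\sqrt{\log m}/\log\log m$ is NP-hard. Unless P = NP, the best achievable factor is therefore $(\log m)^{1/2+o(1)}$.

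## INTRODUCTION

The problem studied here extends the rectilinear multifacility Weber problem. In that problem new facilities are placed among $n$ fixed points so as to minimize a weighted sum of facility to point and facility to facility distances. It can be solved by network flow methods [8]. Every trip in the model has just two ends. We allow a trip to have up to $m$ stops, visited in whichever order is shortest once the facilities have been placed.

For instance, a truck may have to call at a new plant, two new warehouses and several customers, and each such group of stops needs a tour with a known probability. The same problem arises in chip design. There the facilities are cells, the groups are nets, and total wire length is first minimized with overlaps permitted [6]. Wire length is measured by Steiner trees, which differ from tours by at most a factor of 2, so our results hold for it as well.

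With one facility this is the Traveling Salesman Location Problem of Burness and White [7], for which bounded heuristics appear in [4] and [20]. Drezner, Steiner and Wesolowsky [14] treated rectilinear distances by replacing each tour with the perimeter of its enclosing rectangle. Counting the facility as a stop, they showed that this is exact for four stops and within 25% for five, where the objective is already multimodal. They ended by observing that their bound deteriorates quickly as tours grow.

The rectangle method extends to many facilities as a linear program, and its factor is then $\Theta(\sqrt m)$; see [5], [10] and the Example below. To our knowledge no better guarantee in terms of $m$ alone was available. Better factors are known for a special two-level structure [16]. General labeling methods based on tree embeddings [13] have guarantees that grow with the number of candidate locations.

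We determine how fast the error must grow with $m$, up to a factor $(\log\log m)^{3/2}$. Theorem 9 gives a polynomial algorithm with factor $O(\sqrt{\log m\log\log m})$, for any numbers of facilities, fixed points and tours. Theorem 17 shows that, when the number of facilities is unrestricted and $m$ is large, some factor of order $\sqrt{\log m}/\log\log m$ is NP-hard.

The two bounds have the same cause. A curve may bend by an angle $\beta$ at each of $L$ scales while its length grows only by about $L\beta^2$. Detours to points that miss these bends cost about $L\beta$. A tour with $m$ stops has about $L=\log m$ relevant scales, and $\beta=L^{-1/2}$ gives a loss of $\sqrt L$.

Several ideas are borrowed. Our linear program is a version of the earthmover relaxation of [9], where rounding by a common quantile also appears. Rounding at a scale set by the spread of a distribution is in the spirit of [2]. The bending of curves is controlled by a theorem of Jones [17]. The hardness proof passes through a list coloring problem of the kind studied in [15], using the long code method as in [12]. Forcing detours at many scales has a precedent in [1].

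We begin with the geometry of a single tour.

## Tours and fractional tours

For a finite set $Z$ let $\ell(Z)$ be the length of a shortest rectilinear tour through $Z$. Let $\operatorname{st}(Z)$ be the least Euclidean length of a connected set containing $Z$. Then

$$\operatorname{st}(Z)\le \ell(Z)\le 2\sqrt2\,\operatorname{st}(Z). \tag{1}$$

We assume $m\ge4$. Logarithms are to base 2, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Through Theorem 7, distances are measured in the maximum norm $\|\cdot\|$. If $Q$ is a square or an interval, $aQ$ is the concentric one that is $a$ times as large.

We use the following results of Jones [17]; for (a) see also [3, Theorem 1.1].

**Theorem 1** (Jones):

(a) Every compact connected plane set of length $\Lambda$ lies in a compact connected set $B$ of length $O(\Lambda)$ in which any two points $z,z'$ are joined by a path of length $O(\|z-z'\|)$.

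(b) Fix $A\ge1$ and let $B$ be a compact connected plane set. For a dyadic square $Q$ of side $s(Q)$, let $\omega_Q$ be the least number such that $B\cap AQ$ lies within $\omega_Q$ of some line. Then $\sum_Q\omega_Q^2/s(Q)\le C_A\operatorname{length}(B)$, where $C_A$ depends only on $A$.

Consider the grid graph formed by finitely many horizontal and vertical lines. A *fractional location* is a probability distribution on its vertices. A *fractional tour* consists of at most $m$ fractional locations $\mu_1,\mu_2,\ldots$, called its stops, together with edge capacities. We require that for each pair $v,w$ separately, some flow within the capacities transports $\mu_v$ to $\mu_w$.

Let $\nu$ be the measure that equals capacity times length on each edge. Its total mass $\lambda$ is the *cost* of the fractional tour.

**Lemma 2:** Let $f$ be $\Lambda$-Lipschitz and take only finitely many values outside a Borel set $U$. For any two stops,

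$$\Big|\int f\,d\mu_v-\int f\,d\mu_w\Big|\le \Lambda\,\nu(U).$$

*Proof:* The difference of the integrals is the sum, over the edges, of flow times the increment of $f$. Its absolute value is at most $\int|f'|\,d\nu$, where $f'$ is the derivative along the edge. This derivative vanishes almost everywhere on each level set of $f$. ∎

## Rounding a fractional location

Put $L=\lceil\log m\rceil+5$ and $K=\lceil\sqrt{L/\log L}\,\rceil$. Draw independently and uniformly

$$u\in[0.45,0.55],\qquad \alpha\in[0.1,0.2],\qquad \gamma\in\Big[\frac1{100K},\frac2{100K}\Big],\qquad \theta\in[0,1).$$

The same four numbers are used for all locations. A *scale* is a number $s=2^j$ with $j$ an integer. The *rounding lines* of scale $s$ are the horizontal and vertical lines with coordinate in $(s/4)(\theta+\mathbb Z)$.

Let $R_{a,b}$ be the function that is 0 up to $a$, is 1 from $b$ on, and is linear in between. For each of the four unit axis vectors $e$ define

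$$\begin{aligned}
\varphi_0(z)&=R_{1/4,1/2}(\|z\|),\\
\varphi_e(z)&=\big(1-R_{1,2}(\|z\|)\big)\,R_{3/8,1/2}(z\cdot e),\\
\psi_e(z)&=\big(1-R_{1,2}(\|z\|)\big)\,\big(1-R_{0,1/8}(z\cdot e)\big).
\end{aligned}$$

A fractional location $\mu$ is rounded to a point $x$ in three steps.

*Step 1.* The *center* $c$ has as coordinates the lower $u$-quantiles of the two marginals of $\mu$. Write $\mu[\varphi,s]=\int\varphi((z-c)/s)\,d\mu(z)$.

*Step 2.* At each scale there are five *tests*: the outer test $\mu[\varphi_0,s]\ge\alpha$ and the four direction tests $\mu[\varphi_e,s]\ge\gamma$. Take the largest scale $s=2^j$ at which the outer test succeeds and, in addition, either a direction test succeeds or $K$ divides $j$. If there is no such scale, put $s=0$ and $x=c$, and stop.

*Step 3.* If no direction test succeeds at $s$, obtain $x$ by rounding both coordinates of $c$ down to rounding lines of scale $s$. We call this *plain* rounding.

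Otherwise let $e$ be the first successful direction in a fixed order. Let $a$ and $b$ be the centroids of $\mu$ weighted by $\psi_e((z-c)/s)$ and by $\varphi_e((z-c)/s)$, respectively. Exactly one rounding line of scale $s$ perpendicular to $e$ satisfies $s/8\le(z-c)\cdot e<3s/8$. Let $x$ be its intersection with the segment $ab$. We call this *directed* rounding.

A distribution concentrated at one point is rounded to that point.

**Lemma 3:** The rule is well defined, $\|x-c\|\le2s$, and

$$\mu\{z:\|z-c\|\le s\}\ge0.7. \tag{2}$$

In directed rounding both centroids have total weight at least $1/(100K)$, both lie within $2s$ of $c$, and $(b-a)\cdot e\ge s/4$.

*Proof:* The quantity $\mu[\varphi_0,s]$ is nonincreasing in $s$ and is zero for large $s$. If the outer test never succeeds, then $\mu\{c\}\ge0.8$ and $s=0$.

Otherwise let $s_0$ be the largest scale at which it succeeds. The mass at distance at least $s_0$ from $c$ is at most $\mu[\varphi_0,2s_0]<0.2$. Fewer than $K$ scales $s'$ satisfy $s<s'\le s_0$, and all direction tests fail at each of them. At every point of the ring $s'/2\le\|z-c\|\le s'$, one of the four direction functions of scale $s'$ equals 1. The ring therefore has mass below $4\gamma\le0.08/K$. This proves (2).

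The half-plane $(z-c)\cdot e\le0$ has mass at least $0.45$, so (2) gives $\mu[\psi_e,s]\ge0.15$. In directed rounding we also have $\mu[\varphi_e,s]\ge\gamma$. The supports of the weights give $(a-c)\cdot e\le s/8$ and $(b-c)\cdot e\ge3s/8$, and the remaining claims follow. ∎

## The length of a rounded tour

Fix a fractional tour of cost $\lambda$. Let $c_v,s_v,x_v,a_v,b_v$ be the quantities obtained from $\mu_v$. If $\lambda=0$, all stops have the same distribution and are rounded to the same point. Assume $\lambda>0$ and put

$$\Delta=\lambda+\max_{v,w}\|c_v-c_w\|.$$

**Lemma 4:** $\mathbf E\,\Delta\le11\lambda$.

*Proof:* Let $F_v$ be the distribution function of the abscissa under $\mu_v$. A vertical line at an abscissa $z$ outside the grid coordinates separates two centers only if $\min_vF_v(z)<u\le\max_vF_v(z)$. The difference of these bounds is at most the total capacity crossing the line. Since $u$ has density 10, integration over $z$ bounds the expected horizontal range of the centers by 10 times the cost of the horizontal edges. The vertical range is treated in the same way. ∎

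Call a stop *small* if $s_v<8\Delta$. Let $s_*$ be the scale in $(\Delta/(2m),\Delta/m]$, and put $r_v=\max\{s_v,s_*\}$. At most $L$ scales lie in $[s_*,8\Delta)$. The next two lemmas hold for every value of the random numbers.

**Lemma 5:** There is a compact connected set $B$ of length $O(\Delta)$, with the path property of Theorem 1(a), which contains $c_1$ and is within $4r_v$ of $c_v$ for every small stop $v$.

*Proof:* Scan the small stops in nondecreasing order of $r_v$. Keep $v$ unless a previously kept center is within $4r_v$ of $c_v$. Surround each kept center $c_v$ by the closed square of radius $r_v$. The squares of two kept stops $v,w$ are more than $\|c_v-c_w\|/2$ apart.

For $\rho>0$, join kept centers that are at most $\rho$ apart, and let $k(\rho)$ be the number of components. Suppose $\rho$ is a scale with $k(\rho)\ge2$. For a component $C$, let $U_C$ be the union of its squares. The function $R_{\rho/8,\rho/4}(\operatorname{dist}(z,U_C))$ is 0 on these squares and 1 on all the others. By (2), its integral is at most 0.3 for a stop in $C$ and at least 0.7 for a kept stop outside $C$. Lemma 2 gives

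$$\nu\{z:\rho/8<\operatorname{dist}(z,U_C)<\rho/4\}\ge\rho/20 .$$

A point of this set is more than $\rho/4$ from the squares of every other component. Hence these sets are disjoint for different $C$. They are also disjoint for different scales, because on each of them the distance to the union of all the squares lies in $(\rho/8,\rho/4)$.

A minimum spanning tree on the kept centers therefore has length

$$\int_0^\infty(k(\rho)-1)\,d\rho\le\sum_{\text{scales }\rho}\rho\,(k(\rho)-1)\le20\lambda .$$

Join this tree to $c_1$ and apply Theorem 1(a). If there are no small stops, take $B=\{c_1\}$. ∎

**Lemma 6:** The rounded small stops and $c_1$ lie in a connected set of length $O(\Delta\sqrt{L\log L})$.

*Proof:* We attach them to $B$. A stop with $s_v<s_*$ is rounded to within $6s_*$ of $B$, so all such stops cost $O(\Delta)$ together.

Assign each other small stop to the half-open dyadic square of side $s_v$ containing $c_v$. Let $\mathcal Q$ be the family of squares used. Those of side $s$ are within $4s$ of a connected set of length $O(\Delta)$, so there are $O(\Delta/s)$ of them. In particular,

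$$\sum_{Q\in\mathcal Q}s(Q)=O(L\Delta). \tag{3}$$

The plainly rounded stops of a square of side $s$ go to $O(1)$ distinct points, each within $6s$ of $B$. Plain rounding occurs only at every $K$-th scale. These stops therefore cost $O(\Delta L/K)$ in all.

For the directed stops, let $h(z)=\operatorname{dist}(z,B)$ and consider $Q\in\mathcal Q$ of side $s$. We have $h\le7s$ on $5Q$ and $h\le8s$ on $7Q$. Let $\chi$ be a $(1/s)$-Lipschitz function with values in $[0,1]$, equal to 1 on $5Q$ and to 0 outside $7Q$. The function $\chi\cdot\max\{h-s/L,0\}$ is 9-Lipschitz and vanishes outside

$$U_Q=\{z\in7Q:h(z)>s/L\}.$$

By Lemma 2, every stop $v$ satisfies

$$\int_{5Q}h\,d\mu_v\le\eta_Q,\qquad\text{where }\ \eta_Q=\frac sL+\int_{U_Q}h\,d\mu_1+9\nu(U_Q). \tag{4}$$

If $z\in U_Q$, then $h(z)/8\le s<Lh(z)$. Each point is thus in $O(\log L)$ of the sets $U_Q$. Also $h\le64\Delta$ on these sets. Together with (3), this gives

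$$\sum_{Q\in\mathcal Q}\eta_Q=O(\Delta\log L). \tag{5}$$

Choose an absolute constant $A\ge19$ so that any two points of $B\cap19Q$ are joined by a path in $B\cap AQ$. Let $P_Q$ be a line attaining the number $\omega_Q$ of Theorem 1(b).

Every point of the convex hull of $B\cap19Q$ is within $\omega_Q$ of $P_Q$. It is also within $O(\omega_Q)$ of $B$. Indeed, its orthogonal projection on $P_Q$ lies between those of two points of $B\cap19Q$, and the path joining them contains a point with the same projection.

Let $v$ be a directed stop assigned to $Q$. In the integrals defining $a_v$ and $b_v$, replace each point, which lies in $5Q$, by a nearest point of $B$, which lies in $19Q$. By (4) and Lemma 3, the centroids move by at most $100K\eta_Q$. Put

$$\delta_Q=\omega_Q+K\eta_Q .$$

It follows that $a_v,b_v,x_v$ are within $O(\delta_Q)$ of $P_Q$, and that $x_v$ is within $O(\delta_Q)$ of $B$.

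Now consider the directed stops of $Q$ that choose one particular rounding line, say a vertical one. We claim that they are rounded into an interval of length $O(\delta_Q)$. This is clear if $\delta_Q$ exceeds a small constant times $s$. Otherwise $P_Q$ passes within $s/16$ of $a_v$ and of $b_v$. These two points differ by at least $s/4$ horizontally and at most $4s$ vertically. Hence $P_Q$ has bounded slope, and the claim follows.

The stops of $Q$ use $O(1)$ rounding lines, so all its directed stops can be attached to $B$ at cost $O(\delta_Q)$. By the Cauchy–Schwarz inequality, Theorem 1(b), (3) and (5),

$$\sum_{Q\in\mathcal Q}\delta_Q\le\Big(\sum_{Q\in\mathcal Q}\frac{\omega_Q^2}{s(Q)}\Big)^{1/2}\Big(\sum_{Q\in\mathcal Q}s(Q)\Big)^{1/2}+K\sum_{Q\in\mathcal Q}\eta_Q=O\big(\Delta\sqrt L+K\Delta\log L\big).$$

The choice of $K$ completes the proof. ∎

**Theorem 7:** For every fractional tour of cost $\lambda$ with at most $m$ stops,

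$$\mathbf E\,\ell(\{x_v\})=O\big(\lambda\sqrt{\log m\,\log\log m}\big).$$

*Proof:* Fix $u$, and with it the centers and $\Delta$. Say that a scale $s\ge8\Delta$ *splits* if some test at that scale has different outcomes for two stops.

Let $V_s=\{z:s/8\le\|z-c_1\|\le3s\}$. For a test function $\varphi$, the function $\varphi((z-c_v)/s)$ is $O(1/s)$-Lipschitz. Outside $V_s$ it takes only the values 0 and 1 and does not depend on $v$. Changing first $\mu_v$ to $\mu_1$ by Lemma 2, and then $c_v$ to $c_1$, we get

$$\big|\mu_v[\varphi,s]-\mu_1[\varphi,s]\big|=O\Big(\frac{\nu(V_s)+\Delta\mu_1(V_s)}{s}\Big).$$

This bound is uniform in $v$, and the thresholds have density $O(K)$. So $s$ splits with probability at most $O(K)$ times the bound.

Let $D$ be the maximum of $8\Delta$ and all splitting scales. Each point belongs to $O(1)$ of the rings $V_s$, and hence $\mathbf E[D\mid u]=O(K\Delta)$. There are two cases.

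*Case a: every $s_v\le D$.* The stops of a given scale $s\ge8\Delta$ are rounded to points within $3s$ of $c_1$ on $O(1)$ rounding lines. They can be joined to $c_1$ at cost $O(s)$. The sum over these scales is $O(D)$, and Lemma 6 covers the small stops.

*Case b: some $s_v>D$.* All tests at scales above $D$ agree. Thus all stops have the same scale $s$ and the same kind of rounding, with the same $e$ if it is directed. The probability over $\theta$ that they do not all choose the same rounding lines is $O(\Delta/s)$. In that event they can be joined at cost $O(s)$, as in Case a.

Suppose they choose the same lines. Plain rounding then gives a single point. In directed rounding,

$$b_v=c_v+s\,\frac{\mu_v[z\varphi_e(z),s]}{\mu_v[\varphi_e,s]}.$$

By Lemma 2 and the definition of $\Delta$, the numerator and denominator vary with $v$ by $O(\Delta/s)$. The quotient has norm at most 2, and the denominator is at least $1/(100K)$. So $b_v$ varies by $O(K\Delta)$, and likewise $a_v$.

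The crossing of $ab$ with the common line has bounded derivatives in $(a,b)$ on the convex set of pairs that straddle the line and satisfy $(b-a)\cdot e\ge s/4$ and $\|b-a\|\le4s$. All the $x_v$ therefore lie in an interval of length $O(K\Delta)$.

Let $D'=s$ if Case b holds and the chosen lines differ, and let $D'=0$ otherwise. In view of (1), we have shown that

$$\ell(\{x_v\})=O\big(\Delta\sqrt{L\log L}+D+D'\big), \tag{6}$$

where $\mathbf E[D+D'\mid u]=O(K\Delta)$. Lemma 4 finishes the proof. ∎

## Optimal facility location

An instance consists of $n$ fixed points with rational coordinates, a set of new facilities, and an explicit list of tours. Each tour is a set $S$ of at most $m$ fixed points and facilities, with a rational weight $p_S\ge0$. If $x(S)$ is the set of positions of its stops, the problem is

$$\underset{x}{\text{minimize}}\quad F(x)=\sum_Sp_S\,\ell(x(S)). \tag{7}$$

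We assume $n\ge1$, since otherwise all facilities can be put at one point.

Take the grid of horizontal and vertical lines through the fixed points. In the *relaxation*, each facility receives a fractional location on this grid, and each fixed point receives the distribution concentrated at itself. Each tour $S$ receives its own capacities, which must make it a fractional tour, of cost $\lambda_S$. The objective is $\sum_Sp_S\lambda_S$. With flow variables for each pair of stops in each tour, this is a linear program of polynomial size.

**Lemma 8:** The value of the relaxation is at most $\min F$.

*Proof:* Start with any solution and fix its visiting orders. Projecting onto the rectangle enclosing the fixed points increases no distance.

In each gap between consecutive grid abscissas, choose a uniform threshold. Move every abscissa in that gap to the end on its own side of the threshold. Do the same for the ordinates. This preserves the expectation of every rectilinear distance, so some solution on the grid is at least as good as the original one. Route its tours along the grid and give capacity 1 to the edges used. ∎

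**Theorem 9:** A deterministic algorithm finds a solution of (7) within a factor $O(\sqrt{\log m\log\log m})$ of the optimum. Its running time is polynomial in the input size, even when $m$ is not fixed.

*Proof:* Solve the relaxation and round every fractional location. The rule uses only the location and the four common random numbers. A facility therefore gets the same position in all its tours, and fixed points do not move. Theorem 7 and Lemma 8 give the stated factor in expectation.

To remove the randomness, note that the bound (6) depends only on the centers, the test outcomes and the integer indices of the chosen rounding lines. The centers change at polynomially many values of $u$. For given centers, $\mu_v[\varphi,s]$ is constant for $s$ below half the smallest grid gap, and also for $s$ above four times the diameter of the grid. So the tests change at polynomially many values of $\alpha$ and $\gamma$, and Step 2 takes polynomial time. For given tests, each line index changes at most once as $\theta$ varies.

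There are thus polynomially many classes of choices. Try one rational representative of each class of positive probability. For one of them, the weighted sum of the bounds (6) is at most its expectation. Compare the resulting solutions using minimum spanning trees in place of tours, and return the best. This loses at most another factor of 2. ∎

## Example

Place $r^2$ fixed points in an evenly spaced $r\times r$ array spanning the unit square. Give each point its own facility, joined to it by a two-stop tour of weight $1/r^2$. Add one tour of weight 1 through all the facilities and two opposite corners, so that $m=r^2+2$.

If tours are replaced by enclosing rectangles, the unique optimum puts each facility on its own fixed point. Its true cost is at least $r$. Putting all facilities at one corner costs at most 8. The rectangle method therefore does lose a factor of order $\sqrt m$.

## Choosing colors from lists

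For the lower bound we first prove the hardness of a coloring problem. Two published results are needed.

A *2-to-1 game* consists of a probability distribution on the edges $(u,w)$ of a bipartite multigraph, label sets $\Sigma_U$ and $\Sigma_W$ for its two sides, and a map $\pi:\Sigma_U\to\Sigma_W$ for each edge. Each label has at most two preimages under $\pi$. A labeling satisfies an edge if $\pi$ takes the label of $u$ to that of $w$. The *value* of the game is the largest probability of satisfying a random edge.

**Theorem 10** ([11], [18]): For every $\varepsilon>0$ it is NP-hard to distinguish 2-to-1 games of value at least $1-\varepsilon$ from those of value at most $\varepsilon$. The sizes of the label sets depend only on $\varepsilon$.

The *influence* of a coordinate on a function of independent variables is the expected variance of the function when only that coordinate varies. It is convex in the function. The *maximal correlation* of two random variables is the largest correlation between a real function of one and a real function of the other. Let $\Phi$ be the standard normal distribution function.

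**Theorem 11** ([19, Theorem 1.14 and Proposition 1.15]): Fix a pair of finite random variables with maximal correlation at most $\rho<1$, and fix $\beta>0$. There is $\tau>0$ with the following property. Let $(g,y)$ consist of any number of independent copies of the pair. If $f_1,f_2$ take values in $[0,1]$ and all influences of $f_2$ are at most $\tau$, then

$$\mathbf E[f_1(g)f_2(y)]\ge\Pr\big[X\le\Phi^{-1}(\mathbf Ef_1),\ Y\ge\Phi^{-1}(1-\mathbf Ef_2)\big]-\beta ,$$

where $X,Y$ are jointly standard normal with correlation $\rho$.

From now on $t$ is a sufficiently large power of 2, and $q=6\log t$. There are $t$ colors. A *list* is a set of at least $t/2$ colors. A *table* is a sequence of $t^5$ words, each consisting of $q$ colors. A list $A$ is *good* for a table if:

- every word contains a color of $A$;
- no color is the first color from $A$ in more than a fraction $(1+1/(2t))/|A|$ of the words.

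Let $g$ be a special symbol $*$ with probability $1/t$, and otherwise the index of a uniformly chosen word. For a good list $A$ we couple $g$ with a color $y\in A$. If $g\ne*$, then $y$ is the first color from $A$ in word $g$. The remaining probabilities are

$$\Pr[g=*,\,y=c]=\frac1{|A|}-\Pr[g\ne*,\,y=c]\ \ge\ \frac1{2t|A|}. \tag{8}$$

Thus $y$ is exactly uniform on $A$, and the distribution of $g$ does not depend on $A$.

Let $N_\delta f$ be the average of $f$ when each coordinate is independently resampled with probability $\delta$. This operation multiplies the degree $d$ part of the orthogonal (Efron–Stein) decomposition by $(1-\delta)^d$. Hence, for $0\le f\le1$, the influences of $N_\delta f$ sum to at most $1/\delta$.

**Lemma 12:**

(a) Each list is good for a uniformly random table with probability at least $1-5/t$.

(b) There are $\beta=2^{-O(t\log t)}$ and $\delta,\tau>0$, depending only on $t$, with the following property. Let $A$ be good for a table, and let $(g,y)$ consist of independent copies of the corresponding pair. If $0\le f\le1$, $\mathbf Ef(y)\ge1/t$ and all influences of $N_\delta f$ are at most $\tau$, then

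$$\Pr\big[\mathbf E[f(y)\mid g]\ge\beta\big]\ge3/4 .$$

*Proof:* (a) Some word misses $A$ with probability at most $t^52^{-q}=1/t$. Given that none does, the first colors from $A$ are independent and uniform on $A$. By Chebyshev's inequality and a union bound, some color is too frequent with probability at most $4|A|^2t^2/t^5\le4/t$.

(b) For a single pair, consider the reversible chain that goes from $y$ to $g$ and back to a new $y$. By (8), every transition has probability at least $\frac1{2t}\cdot\frac1{2|A|}$. Its second eigenvalue, which is the squared maximal correlation, is therefore at most $\rho^2=1-1/(4t)$.

The region $X\le\Phi^{-1}(1/4)$, $Y\ge\Phi^{-1}(1-1/t)$ contains a unit square with coordinates $O(\sqrt{\log t})$. The normal density on that square is at least $2^{-O(t\log t)}$. Choose $\beta=2^{-O(t\log t)}$ so that the region has probability at least $4\beta$. There are finitely many tables and lists, so one $\tau$ serves for all of them in Theorem 11.

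Conditional expectation given $g$ preserves the orthogonal decomposition and contracts degree $d$ by at least the factor $\rho^d$ [19, Section 2]. Hence

$$\big\|\mathbf E[f-N_\delta f\mid g]\big\|_2\le\max_d\rho^d\big(1-(1-\delta)^d\big)\le\frac{\delta}{1-\rho}.$$

Take $\delta=(1-\rho)\beta$, and let $f_1$ be the indicator of $\mathbf E[f\mid g]<\beta$. If $\mathbf Ef_1\ge1/4$, then Theorem 11 with $f_2=N_\delta f$ gives $\mathbf E[f_1f]\ge4\beta-\beta-\beta$. But $\mathbf E[f_1f]\le\beta$ by the definition of $f_1$, a contradiction. ∎

A *coloring instance* consists of items, a list for each item, and an explicitly given probability distribution on sets of items, called *groups*. A *coloring* gives each item a color from its list. Its cost is the expected number of distinct colors in a group.

**Theorem 13:** For every sufficiently large fixed power of two $t$, it is NP-hard to distinguish the following two kinds of coloring instances with groups of size at most $2^{O(t\log t)}$:

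(i) some coloring has cost at most $2q+3$;

(ii) every coloring has cost at least $t/8$.

*Proof:* Start with a game from Theorem 10, where $\varepsilon$ is sufficiently small in terms of $t$. For each edge, fix an injection $\iota:\Sigma_U\to\Sigma_W\times\{1,2\}$ whose first component is $\pi$. The items are the triples $(u,A,z)$, where $A$ is a list and $z\in A^{\Sigma_U}$. The list of this item is $A$.

To form a group, draw independently a vertex $w$ from its marginal distribution, a uniform table, and a vector $g$ with independent coordinates indexed by $\Sigma_W\times\{1,2\}$. For each good list $A$, repeat the following $\lceil2/\beta\rceil$ times independently. Draw an edge $(u,w)$ conditional on $w$, draw $y$ conditional on $g$, and add the item $(u,A,y\circ\iota)$.

There are at most $h=2^t\lceil2/\beta\rceil=2^{O(t\log t)}$ draws. For fixed $t$, the distribution of groups can be written out in polynomial time.

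*Case a: the value is at least $1-\varepsilon$.* Take an optimal labeling, and color $(u,A,z)$ by the entry of $z$ at the label of $u$. Let $b$ be the label of $w$. With probability at least $1-\varepsilon h-2/t$, all the edges drawn are satisfied and neither $g(b,1)$ nor $g(b,2)$ is $*$. All colors of the group then come from these two words. The cost is at most $2q+2+t\varepsilon h\le2q+3$.

*Case b: the value is at most $\varepsilon$.* Fix a coloring. Let $f_{u,A,c}(z)$ indicate that $(u,A,z)$ has color $c$. Let $f_{w,A,c}(y)$ be the average of $f_{u,A,c}(y\circ\iota)$ over a random edge at $w$. Call $w$ *marked* if some $N_\delta f_{w,A,c}$ has influence above $\tau$ at some coordinate $(b,j)$.

We claim that $w$ is marked with probability below $1/2$. Give each marked $w$ such a label $b$. Call a label a *candidate* for $u$ if it has influence at least $\tau/2$ on some $N_\delta f_{u,A,c}$. There are at most $2^{t+1}t/(\tau\delta)$ candidates. Give $u$ a random one, if any exists.

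By convexity, a random edge at a marked $w$ has, with probability at least $\tau/2$, a candidate that $\iota$ takes to $(b,j)$. If the claim failed, the game would have value at least $\tau^2\delta/(2^{t+3}t)>\varepsilon$.

Now fix an unmarked $w$, and let $A_0$ contain all colors. For $0\le k<t/2$, choose $c_k\in A_k$ with $\mathbf Ef_{w,A_k,c_k}\ge1/t$, and put $A_{k+1}=A_k\setminus\{c_k\}$. These choices do not depend on the table. By Lemma 12, each $c_k$ occurs in the group with probability at least

$$(1-5/t)\cdot\tfrac34\cdot(1-e^{-2})\ge\tfrac12 .$$

The $c_k$ are distinct, so the cost is at least $\frac12\cdot\frac t2\cdot\frac12=t/8$. ∎

## Locating the facilities along random curves

We now turn a coloring instance into an instance of (7). Colors will be positions along a random curve. Each facility is shared by all curves that have the same bends near its permitted positions, so it cannot follow the curve anywhere else. One kind of tour charges for leaving the curve, and a second kind charges for using many colors. All distances in this section are rectilinear.

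*The curves.* Consider the dyadic intervals $J\subseteq[0,1]$ of length $|J|=2^{-j}$, where $0\le j<t^2$. They are half-open, except that the last one of each length contains 1. With independent uniform signs $\xi_J$, define on $[0,1]$

$$\Lambda_J(x)=\max\big\{0,\ \min\{|J|,\ 2|J|-\operatorname{dist}(x,J)\}\big\},\qquad \Gamma_\xi=\frac1t\sum_J\xi_J\Lambda_J .$$

The function $\Lambda_J$ equals $|J|$ on $3J$ and vanishes outside $5J$. At almost every $x$, at most two of the $\Lambda_J$ of each length have nonzero slope, and these slopes are $\pm1$. Thus

$$\mathbf E\,\Gamma_\xi'(x)^2\le2 . \tag{9}$$

Call $J$ *steep* if the part of $\Gamma_\xi$ contributed by strictly longer intervals has absolute slope above 100 on $J$ or on an adjacent dyadic interval of the same length. That part is linear on each of these intervals. Steepness does not depend on $\xi_J$.

**Lemma 14:** The union of the steep intervals has expected length at most $0.0006$. If $J$ is not steep and $\zeta\ge|J|/t^2$, then

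$$|\Gamma_\xi(x)-\Gamma_\xi(x')|\le101\zeta\qquad\text{for }x,x'\in3J\cap[0,1]\text{ with }|x-x'|\le\zeta . \tag{10}$$

*Proof:* At a given $x$, add the slopes in order of decreasing interval length. By (9) and Kolmogorov's inequality, some partial sum exceeds 100 in absolute value with probability at most $2/100^2$. The steep intervals are covered by the triples of the maximal dyadic intervals on which this happens almost everywhere. This proves the first statement.

In (10), the longer intervals contribute at most $100\zeta$. The intervals of any one length $s\le|J|$ contribute at most $\min\{2\zeta,10s\}/t$. The sum of these terms is $O(\zeta\log t/t)$, which is at most $\zeta$ for large $t$. ∎

*The cells.* Put $H=\lfloor t^2/(4\log t)\rfloor$. For each *level* $k=0,\ldots,H-1$, divide $[0,1]$ into *cells* of length $\sigma_k=t^{-4k}$. Divide each cell into $t$ equal *columns*, one for each color. The midpoint of a column is its *site*. Cells and columns are among the dyadic intervals above.

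For $i\in\{0,\ldots,t-1\}^H$, let $C(\xi,i)$ be the graph of $\Gamma_\xi+\sum_ki_k\sigma_k/t$. Let $i^r$ denote $i$ with its $k$-th entry replaced by $r$, where $k$ is the level under discussion.

*The facilities.* For a cell $I$ and an item $v$, the *permitted sites* are the sites of $I$ whose colors are in the list of $v$. There is a facility $[I,v,\xi,i]$ for every $I,v,\xi,i$, subject to one identification. The facility records only those signs $\xi_J$ for which $5J$ contains a permitted site. Two sign vectors that agree on these signs name the same facility.

The points of $C(\xi,i)$ above the permitted sites are determined by the facility. The leftmost of them is its *reference point*.

*The tours.* Let $G$ be a group.

- The *long tour* $T(G,\xi,i)$ visits the left endpoint of $C(\xi,i)$, as a fixed point, and the facilities $[I,v,\xi,i]$ for all $v\in G$ and all cells $I$ of all levels.
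- For a cell $I$ of level $k$, the *cell tour* $T_I(G,\xi,i)$ visits the $t$ points of $C(\xi,i^0)$ above the sites of $I$, as fixed points, and the facilities $[I,v,\xi,i^r]$ for all $v\in G$ and $0\le r<t$.

Draw $G$ from its distribution, and $\xi$ and $i$ uniformly, all independently. The weights are defined by

$$F=\mathbf E\,\ell(T)+\frac1{qH}\sum_I\mathbf E\,\ell(T_I), \tag{11}$$

where the sum is over the cells of all levels. For fixed $t$, this instance is constructed in polynomial time. There are at most $2^{t^2}$ cells, so every tour has at most $2^{2t^2}$ stops.

**Lemma 15:** In case (i) of Theorem 13, $\min F=O(1)$.

*Proof:* Take a coloring of cost at most $2q+3$. Put $[I,v,\xi,i]$ on $C(\xi,i)$ above the site of $I$ with the color of $v$. This is well defined because that site is permitted.

All stops of a long tour lie on its curve, whose expected length is at most $1+\sqrt2$ by (9). The stops of a cell tour are connected by the part of $C(\xi,i^0)$ above $I$, together with one vertical segment of length $\sigma_k$ for each color in $G$. The cell tours of one level therefore have expected total length $O(q)$. ∎

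**Lemma 16:** In case (ii) of Theorem 13, $\min F=\Omega(t/\log t)$.

*Proof:* Fix a solution. By projection, we may assume that all abscissas lie in $[0,1]$.

a) *Distant facilities.* A facility of level $k$ is *tame* if it is within $t\sigma_k$ of its reference point. Let

$$W=\frac1H\sum_I|I|\ \Pr\big[\,[I,v,\xi,i]\text{ is not tame for some }v\in G\,\big].$$

The reference point of such a facility is within $\sigma_k$ of a fixed point of $T_I$. If the facility is not tame, then $\ell(T_I)\ge(t-1)|I|$. Hence $F\ge(t-1)W/q$, and we may assume $W\le1/16$.

b) *Intervals covering the colors.* For a tame facility $f$ of level $k$, let $J(f)$ be the longest dyadic interval $J$ containing its abscissa such that either

- $J$ is a column of level $k$, or
- $J$ is longer than such a column, and $5J$ contains no permitted site of $f$.

This interval is not $[0,1]$. Its dyadic parent $J'$ has a permitted site in $5J'$. The permitted site nearest to the abscissa of $f$ is therefore within $6|J(f)|$ of that abscissa, and so lies in $13J(f)$.

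For a given long tour, let $\mathcal J_k$ consist of the maximal intervals among the $J(f)$ of its tame facilities of level $k$. These intervals are disjoint. The *witness* of $J\in\mathcal J_k$ is the first such facility with $J(f)=J$, in a fixed order of all facilities.

For fixed $I,\xi,i$, give each item $v$ the color of the permitted site nearest to the abscissa of $[I,v,\xi,i]$, breaking ties to the left. This is a coloring that does not depend on $G$. So $G$ receives at least $t/8$ colors on average.

Consequently, averaged over the levels, an expected fraction at least $1/8-W\ge1/16$ of all sites are nearest permitted sites of tame facilities in the long tour. These sites lie in the intervals $13J$ with $J\in\mathcal J_k$. Each such interval contains at most a fraction $13|J|$ of the sites of level $k$. Hence

$$\frac1H\sum_k\mathbf E\sum_{J\in\mathcal J_k}|J|\ge\frac1{208}. \tag{12}$$

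By Lemma 14, the intervals that are not steep contribute at least $1/250$ to the left side.

c) *Unrecorded signs.* Put $\rho_J=|J|/(1000t)$. Call $J\in\mathcal J_k$ *exposed* if its witness is more than $\rho_J$ from $C(\xi,i)$. Call it *quiet* if it is a column of level $k$ that is neither steep nor exposed. Let $X$ and $Y$ be the contributions of the exposed and the quiet intervals to the left side of (12).

Consider an interval $J$ longer than a column of level $k$. Fix $G$, $i$ and all signs except $\xi_J$. A tame facility of level $k$ with $J(f)\supseteq J$ does not record $\xi_J$. It belongs to the long tour for both values of this sign or for neither. Thus the membership of $J$ in $\mathcal J_k$, its witness and its steepness do not depend on $\xi_J$.

Suppose $J\in\mathcal J_k$ is not steep and is unexposed for both values of the sign. Then the two curves contain points above $3J$ that are within $2\rho_J$ of each other. Above $3J$ the curves differ by a vertical shift of $2|J|/t$. By (10),

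$$2|J|/t\le2\rho_J+202\rho_J ,$$

which is false. Every interval of $\mathcal J_k$ that is longer than a column and not steep is therefore exposed with conditional probability at least $1/2$. It follows that

$$2X+Y\ge1/250. \tag{13}$$

d) *Exposed intervals lengthen the long tour.* At each level, scan the exposed intervals from longest to shortest. Keep $J$ if $3J$ is disjoint from the triples of those already kept. The intervals $9J$, for $J$ kept, cover all exposed intervals. So at least one ninth of the exposed length is kept.

Around the witness of each kept $J$, take the open ball of radius $\rho_J/2$. Balls of the same level are disjoint, since their abscissas lie in the sets $3J$. A witness is tame, so every point in a ball of level $k$ is at distance between $\sigma_k/(2000t^2)$ and $2t\sigma_k$ from the curve. As $\sigma_{k+1}=\sigma_k/t^4$, balls of different levels are disjoint too.

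The long tour visits the center of each ball and also a point on the curve. It has length at least $\rho_J/2$ inside each ball. Therefore

$$F\ge\mathbf E\,\ell(T)\ge\frac{HX}{18000\,t}. \tag{14}$$

e) *Quiet columns lengthen the cell tours.* Fix $k$, $G$, $\xi$ and all entries of $i$ except the $k$-th. Let $w=\sigma_k/t$. Consider the pairs $(r,J)$ such that $J$ is a quiet column of level $k$ for $T(G,\xi,i^r)$. Retain those in even-numbered columns or those in odd-numbered columns, whichever are more numerous.

We claim that the retained witnesses are at least $w/200$ apart. This is clear for different columns. Suppose the witnesses of $(r,J)$ and $(r',J)$, with $r\ne r'$, were closer. The curves $C(\xi,i^r)$ and $C(\xi,i^{r'})$ would then contain points above $3J$ within $w/200+2\rho_J\le w/150$ of each other. These curves differ by a vertical shift of at least $w$. By (10) we would have $w\le102w/150$, which is false.

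Each retained witness is a stop of one of the cell tours $T_I(G,\xi,i)$ of level $k$. A cell tour containing $j$ of them has length at least $jw/200$; for $j=1$ its fixed points ensure this. Averaging, and recalling that there are $t$ values of $r$, we obtain

$$F\ge\frac1{qH}\sum_I\mathbf E\,\ell(T_I)\ge\frac{tY}{400\,q}. \tag{15}$$

Both $H/t$ and $t/q$ are $\Omega(t/\log t)$. The lemma follows from (13), (14) and (15). ∎

**Theorem 17:** There are absolute constants $c>0$ and $m_0$ such that, for every fixed $m\ge m_0$, it is NP-hard to approximate (7) within a factor

$$c\,\frac{\sqrt{\log m}}{\log\log m}$$

when tours have at most $m$ stops and the number of facilities is part of the input.

*Proof:* Let $t$ be the largest power of 2 with $2^{2t^2}\le m$, so that $t=\Theta(\sqrt{\log m})$. By Lemmas 15 and 16, the two cases of Theorem 13 give optimal values separated by a factor $\Omega(t/\log t)$. ∎

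**Corollary 18:** If P ≠ NP, the infimum of the factors achievable for (7) in polynomial time, with at most $m$ stops per tour, is $(\log m)^{1/2+o(1)}$ as $m\to\infty$. The same holds with Euclidean distances, and with Steiner trees or minimum spanning trees in place of tours.

*Proof:* Combine Theorems 9 and 17. All these objectives are within constant factors of one another. ∎

A factor of order $(\log\log m)^{3/2}$ remains between the two theorems. We have made no attempt to reduce the constants, so the results do not improve the rectangle method for very short tours.
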